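# Quasi-Monotone Approximation of M-η-Quasi-Monotone Maps

Claude

*Autonomous unpublished manuscript*

**Abstract—**Kang and Lee showed that a hemicontinuous M-quasi-monotone map is quasi-monotone. We ask whether this implication is stable. On a convex subset of the Euclidean plane, every M-quasi-monotone map differs from some quasi-monotone map, at each point, by at most √2 times its oscillation along segments. The constant √2 is best possible. A similar estimate holds on two-dimensional convex sets in Banach spaces, for skew-symmetric kernels η that are affine in each variable and comparable to the distance. For η(x, y) = x − y, stability fails on every convex set of dimension at least three: maps of norm at most 1 with arbitrarily small oscillation can stay a fixed uniform distance from all quasi-monotone maps.

**Keywords—**M-η-quasi-monotone map, Weakly quasi-monotone map, Oscillation, Selection, Stability, KKM-Fan theorem.

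## 1. INTRODUCTION AND PRELIMINARIES

Throughout, $K$ is a nonempty convex set in a real Banach space $X$, and $T:K\to X^*$ and $\eta:K\times K\to X$ are maps. By $\dim K$ we mean the dimension of $\operatorname{span}(K-K)$. Euclidean norms are written $|\cdot|$.

Kang and Lee [1] introduced M-η-quasi-monotone maps and proved an existence theorem for the associated variational inequalities. Their examples that are not η-quasi-monotone oscillate along segments, and this is unavoidable. By [1, Proposition 2.3], on which their existence proof depends, a hemicontinuous M-η-quasi-monotone map is η-quasi-monotone whenever η is weakly continuous in its second variable. This suggests the following quasi-monotone approximation problem:

> **(QAP)** given an M-η-quasi-monotone map $T$ with small oscillation, find an η-quasi-monotone map that is uniformly close to $T$.

Thus (QAP) asks whether the new maps are just perturbations of the old ones by an amount that their oscillation controls.

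Quasi-monotone maps go back to Karamardian and Schaible [2]. Hadjisavvas and Schaible [3] solved the corresponding variational inequalities on sets with inner points. Aussel and Hadjisavvas [4] removed the inner points and weakened the continuity assumption. Luc [5] and László and Viorel [6] showed, under continuity assumptions, that certain generalized monotonicity conditions pass from dense subsets to the whole domain. Like [1, Proposition 2.3], these are exact implications and give no estimate when continuity fails. The nearest selection result that we know is due to Baier and Farkhi [7], who obtained one-sided Lipschitz selections of one-sided Lipschitz set-valued maps on the real line. We know of no earlier work on (QAP).

In this paper, we show that for $\eta(x,y)=x-y$ the problem has a positive answer exactly when $\dim K\le2$ (Theorem 3.2). In the Euclidean plane we find the best constant in a pointwise estimate (Theorem 2.6). The main tool is a selection theorem for weakly quasi-monotone set-valued maps in the plane whose values contain the origin or subtend at most a right angle at it (Theorem 2.5). The right angle is also best possible.

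**Definition 1.1.** (See [1].)

(i) $T$ is *η-quasi-monotone* if, for all distinct $x,y\in K$,
$$\langle T(y),\eta(x,y)\rangle>0\ \Longrightarrow\ \langle T(x),\eta(x,y)\rangle\ge0 .$$

(ii) $T$ is *M-η-quasi-monotone* if, for all distinct $x,y\in K$ and all $\varepsilon\in(0,1]$, some $u=y+t(x-y)$ with $0\le t\le\varepsilon$ satisfies
$$\langle T(u),\eta(x,u)\rangle>0\ \Longrightarrow\ \langle T(x),\eta(x,u)\rangle\ge0. \tag{1.1}$$

The letter η is omitted when $\eta(x,y)=x-y$.

**Remark 1.1.** We read the condition of [1] as an implication with $\varepsilon>0$, which is how it is used in the proof of [1, Proposition 2.3]. Allowing $\varepsilon=0$ would force $u=y$.

We say that a vector $v$ attached to $x$ *faces* $y$ if $\langle v,y-x\rangle>0$. A map $S$, defined on any set, is quasi-monotone exactly when there is no pair $x,y$ such that $S(x)$ faces $y$ and $S(y)$ faces $x$.

**Definition 1.2.** The *oscillation along segments* and the *full oscillation* of $T$ at $x\in K$ are
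$$\omega_T(x)=\sup_{y\in K,\ \|e\|\le1}\ \limsup_{t\downarrow0}|\langle T(x+t(y-x))-T(x),e\rangle|,\qquad \Omega_T(x)=\limsup_{y\to x}\|T(y)-T(x)\|.$$

Clearly $\omega_T\le\Omega_T$, and $T$ is hemicontinuous if and only if $\omega_T\equiv0$. Our positive results use $\omega_T$, while the three-dimensional counterexample has small $\Omega_T$.

Suppose that $X=\mathbb R^n$ and $\omega_T(x)<\infty$. Then $T$ is bounded near $x$ on each segment starting at $x$. Let $\Gamma_T(x)$ be the set of all limits of sequences $T(x+t_k(y-x))$ with $y\in K$ and $t_k\downarrow0$, and let $F_T(x)$ be its closed convex hull. This is a version of Krasovskii's regularization, taken along segments. The set $F_T(x)$ is compact, contains $T(x)$, and satisfies
$$\omega_T(x)=\max\{|v-T(x)|:v\in F_T(x)\}. \tag{1.2}$$

The next construction turns finite data into M-quasi-monotone maps. The use of dense level sets is borrowed from [1, Example 1.1].

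**Example 1.1.** Let $E\subset\mathbb R^n$ be finite. To each $p\in E$ attach a list $V(p)$ of vectors $v_0(p),\dots,v_m(p)$, with repetitions allowed. Assume that, for every ordered pair of distinct $p,q\in E$,
$$\langle v,q-p\rangle<0\ \text{ for some }v\in V(p),\quad\text{or}\quad\langle w,p-q\rangle<0\ \text{ for all }w\in V(q). \tag{1.3}$$

Choose $r>0$ so small that the open balls $B(p,r)$ are disjoint, and that each valid inequality $\langle v,q-p\rangle<0$, $v\in V(p)$, persists when $q-p$ is replaced by any vector in $B(q,r)-B(p,r)$. Partition $[0,\infty)$ into dense sets $D_0,\dots,D_m$ with $0\in D_0$. Put
$$T(x)=\Big(1-\frac{|x-p|}{r}\Big)v_i(p)\qquad\text{if }x\in B(p,r)\text{ and }|x-p|^2\in D_i,$$
and put $T=0$ outside the balls. Then:

- $T$ is M-quasi-monotone on $\mathbb R^n$, and $T(p)=v_0(p)$;
- $\Omega_T\le\max_p\operatorname{diam}V(p)$;
- $F_T(x)=(1-|x-p|/r)\operatorname{co}V(p)$ on $B(p,r)$, and $F_T(x)=\{0\}$ elsewhere.

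*Proof.* The function $|x-p|^2$ is continuous and nonconstant on every nondegenerate segment. Hence each index $i$ occurs densely on every segment in $B(p,r)$. The last two assertions follow.

Let $x\ne y$. If $T(x)=0$ or $T(y)=0$, then (1.1) holds with $u=y$. Otherwise $y\in B(p,r)$ and $x\in B(q,r)$ for some $p,q\in E$.

If $p=q$, choose $u$ near $y$ on the segment with the same index as $x$. Then $T(u)$ and $T(x)$ are positive multiples of one vector, so (1.1) holds.

Let $p\neq q$. Under the first alternative of (1.3), choose $u$ near $y$ with the index of $v$. Then $\langle T(u),x-u\rangle<0$. Under the second alternative, $\langle T(x),x-y\rangle>0$, and $u=y$ works. ∎

**Example 1.2.** Let $0<h<1/2$, and let $E\subset\mathbb R^2$ consist of the four points $p=(\sigma,\tau h)$ with $\sigma,\tau\in\{-1,1\}$. Put
$$v_1(p)=(2h\sigma,-\tau),\qquad v_2(p)=(-\sigma,h\tau),\qquad v_0(p)=v_1(p)+v_2(p).$$
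These data satisfy (1.3). Let $T$ be the resulting map. For every quasi-monotone $S:E\to\mathbb R^2$, there is $p\in E$ such that
$$S(p)\notin F_T(p)\qquad\text{and}\qquad|S(p)-T(p)|\ge\frac{2-3h}{\sqrt{2(1+4h^2)}}\,\omega_T(p). \tag{1.4}$$

*Proof.* The differences $q-p$ are $-2(\sigma,0)$, $-2(\sigma,\tau h)$ and $-2(0,\tau h)$. The first two have negative product with $v_1(p)$, and the third has negative product with $v_2(p)$. This gives (1.3).

Put $\ell_p(s)=\sigma s_1+\tau s_2$, and suppose that $\ell_p(S(p))<0$ for all four points. The two points with a given $\sigma$ cannot face each other, so one of them, say $p_\sigma$, satisfies $\tau S_2(p_\sigma)\ge0$. At this point,
$$-\sigma S_1>\tau S_2\ge0,\qquad -\sigma S_1-h\tau S_2>0 .$$
Thus $S(p_\sigma)$ faces both points with first coordinate $-\sigma$. In particular, $p_1$ and $p_{-1}$ violate quasi-monotonicity.

Hence $\ell_p(S(p))\ge0$ for some $p$. Now $\ell_p$ has norm $\sqrt2$, is negative on $V(p)$, and takes the value $3h-2$ at $T(p)$. Since $\omega_T(p)=\sqrt{1+4h^2}$, we obtain (1.4). ∎

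## 2. APPROXIMATION ON SETS OF DIMENSION TWO

In this section, we first pass from $T$ to the set-valued map $F_T$ and then construct a quasi-monotone selection. We use the following notion from the theory of multivalued variational inequalities; compare [8].

**Definition 2.1.** A set-valued map $F$ from $D\subset\mathbb R^n$ to $\mathbb R^n$ is *weakly quasi-monotone* if, for distinct $x,y\in D$, whenever some $w\in F(x)$ faces $y$, some $v\in F(y)$ does not face $x$.

**Proposition 2.2.** *Let $K\subset\mathbb R^n$ be convex and let $T:K\to\mathbb R^n$ be M-quasi-monotone. Then $F_T$ is weakly quasi-monotone on $\{x\in K:\omega_T(x)<\infty\}$.*

*Proof.* Let $x\ne y$ belong to this set, and suppose that an element of $F_T(x)$ faces $y$. Then some $w\in\Gamma_T(x)$ faces $y$. Choose $x_k\to x$ with $T(x_k)\to w$. For large $k$, we have $\langle T(x_k),x_k-y\rangle<0$.

Fix such a $k$ and apply (1.1) to the pair $x_k,y$. We obtain points $u$ on the segment joining them, arbitrarily close to $y$, with $\langle T(u),x_k-y\rangle\le0$. A subsequence of these values $T(u)$ converges to some $v_k\in\Gamma_T(y)$, and $\langle v_k,x_k-y\rangle\le0$.

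Since $F_T(y)$ is compact, $(v_k)$ has a cluster point $v\in F_T(y)$. It satisfies $\langle v,x-y\rangle\le0$. ∎

The next proposition contains the plane geometry that we need.

**Proposition 2.3.** *Let $D\subset\mathbb R^2$ be finite, and let $F$ be weakly quasi-monotone on $D$ with nonempty compact convex values. Suppose that, for each $x\in D$, we have $0\notin F(x)$ and*
$$\langle v,w\rangle\ge0\qquad\text{for all }v,w\in F(x). \tag{2.1}$$
*Let $C(x)$ be the cone generated by $F(x)$, and put $U(x)=x+\operatorname{int}C(x)$. Then, for every nonempty $N\subset D$, no point of $\operatorname{co}N$ belongs to all the sets $U(x)$, $x\in N$.*

*Proof.* Suppose that $z$ is such a point, and take $N$ minimal. By Carathéodory's theorem, $N$ is affinely independent and $z$ lies in the relative interior of $\operatorname{co}N$.

For $x\in N$, the vector $z-x$ is a positive multiple of an element of $F(x)$. By (2.1), each $v\in F(x)$ is a nonzero functional that is nonnegative on $C(x)$, so it is positive on $\operatorname{int}C(x)$. Therefore
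$$\langle v,z-x\rangle>0\qquad\text{for all }x\in N,\ v\in F(x). \tag{2.2}$$

This excludes $|N|=1$. If $N=\{x,y\}$, then (2.2) says that all of $F(x)$ faces $y$ and all of $F(y)$ faces $x$, contrary to Definition 2.1.

Let $N=\{x_1,x_2,x_3\}$, and translate so that $z=0$. The three angles $\theta_{ij}=\angle x_izx_j$ lie in $(0,\pi)$ and have sum $2\pi$, so at least two are obtuse. We can label the points so that $\theta_{12}$ and $\theta_{13}$ are obtuse and the angle of the triangle at $x_1$ is acute. Indeed, if all three $\theta_{ij}$ are obtuse, take any acute vertex as $x_1$. Otherwise arrange that $\theta_{23}\le\pi/2$. Since $z$ is interior, the angle at $x_1$ is then smaller than $\theta_{23}$.

Put $e_j=x_j-x_1$ for $j=2,3$. We have
$$\langle -x_j,x_1-x_j\rangle=|x_j|^2-\langle x_1,x_j\rangle>0,$$
so an element of $F(x_j)$ faces $x_1$. By weak quasi-monotonicity, there are $v_2,v_3\in F(x_1)$ with
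$$\langle v_2,e_2\rangle\le0,\qquad\langle v_3,e_3\rangle\le0 .$$
The vector $z-x_1$ is a positive combination of $e_2$ and $e_3$. Hence (2.2) gives $\langle v_2,e_3\rangle>0$ and $\langle v_3,e_2\rangle>0$.

Let $f_2,f_3$ be the basis dual to $e_2,e_3$. Since $\langle e_2,e_3\rangle>0$, we have $\langle f_2,f_3\rangle<0$. By the preceding inequalities,
$$v_2=-af_2+bf_3,\qquad v_3=cf_2-df_3,\qquad a,d\ge0,\quad b,c>0 .$$
Consequently,
$$\langle v_2,v_3\rangle=-ac|f_2|^2-bd|f_3|^2+(ad+bc)\langle f_2,f_3\rangle<0,$$
which contradicts (2.1). ∎

As in [1], we use the KKM-Fan theorem.

**Theorem 2.4.** (See [9].) *Let $D$ be a nonempty subset of a Hausdorff topological vector space, and let $G(x)$, $x\in D$, be closed subsets of that space, at least one of them compact. If $\operatorname{co}N\subset\bigcup_{x\in N}G(x)$ for every nonempty finite $N\subset D$, then $\bigcap_{x\in D}G(x)\ne\emptyset$.*

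**Theorem 2.5.** *Let $D$ be any subset of $\mathbb R^2$, and let $F$ be weakly quasi-monotone on $D$ with nonempty compact convex values. Suppose that, for each $x\in D$, either $0\in F(x)$ or (2.1) holds. Then there is a quasi-monotone map $S$ on $D$ with $S(x)\in F(x)$ for all $x$.*

*Proof.* Put $S(x)=0$ wherever $0\in F(x)$. A zero vector faces no point, so we may discard these points. For each pair $x\ne y$, the requirement
$$\min\{\langle S(x),y-x\rangle,\ \langle S(y),x-y\rangle\}\le0$$
defines a closed subset of the compact product $\prod_{x\in D}F(x)$. Hence we may also assume that $D$ is finite and nonempty.

By Proposition 2.3, the compact sets $G(x)=\operatorname{co}D\setminus U(x)$ satisfy the hypothesis of Theorem 2.4. Thus there is a point $z$ such that
$$z-x\notin\operatorname{int}C(x)\qquad\text{for all }x\in D. \tag{2.3}$$

If $x=z$, choose $S(x)\in F(x)$ arbitrarily. Otherwise, let $S(x)$ be an element of $F(x)$ making the smallest angle with $x-z$. We claim that, for $d\in\mathbb R^2$ and $v\in F(x)$,
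$$\langle x-z,d\rangle<0\ \text{ and }\ \langle v,d\rangle\le0\quad\Longrightarrow\quad\langle S(x),d\rangle\le0. \tag{2.4}$$

We may assume that $x\ne z$. If $x-z\in C(x)$, then $S(x)$ is a positive multiple of $x-z$, and (2.4) is clear. Otherwise, by (2.3), the line $\mathbb R(x-z)$ misses $\operatorname{int}C(x)$. Hence $C(x)$ lies in one closed half-plane bounded by this line; this is also true when $C(x)$ is a ray. Within that half-plane, the direction of $S(x)$ lies between those of $x-z$ and $v$. The hypothesis of (2.4) prevents $v$ from being a negative multiple of $x-z$. So $S(x)$ is a nonnegative combination of $x-z$ and $v$, and (2.4) follows.

Now let $x,y\in D$ be distinct. Since
$$\langle x-z,y-x\rangle+\langle y-z,x-y\rangle=-|x-y|^2<0,$$
we may assume that $\langle x-z,y-x\rangle<0$. If $S(y)$ faces $x$, weak quasi-monotonicity gives $v\in F(x)$ with $\langle v,y-x\rangle\le0$. By (2.4), $S(x)$ does not face $y$. Thus $S$ is quasi-monotone. ∎

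**Theorem 2.6.** *Let $K$ be a convex subset of the Euclidean plane, and let $T:K\to\mathbb R^2$ be M-quasi-monotone. Then there is a quasi-monotone map $S:K\to\mathbb R^2$ such that*
$$|S(x)-T(x)|\le\sqrt2\,\omega_T(x)\qquad\text{for all }x\in K. \tag{2.5}$$

*Proof.* Let
$$D=\{x\in K:\ \sqrt2\,\omega_T(x)\le|T(x)|\}.$$
For $x\in D$, (1.2) shows that $F_T(x)$ lies in the closed disc with centre $T(x)$ and radius $|T(x)|/\sqrt2$. So either $F_T(x)=\{0\}$, or every element of $F_T(x)$ makes an angle at most $\pi/4$ with $T(x)$. In both cases (2.1) holds.

By Proposition 2.2 and Theorem 2.5, $F_T$ has a quasi-monotone selection $S$ on $D$. It satisfies $|S-T|\le\omega_T$ there. Extend $S$ by zero to $K\setminus D$. The extension is quasi-monotone, and $|S-T|=|T|<\sqrt2\,\omega_T$ on $K\setminus D$. ∎

**Remark 2.1.** Both constants are best possible. Letting $h\downarrow0$ in (1.4) shows that $\sqrt2$ cannot be decreased in (2.5).

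In the same example, $\langle v_1(p),v_2(p)\rangle=-3h$. So each value of $F_T$ is either $\{0\}$ or a set subtending the angle $\pi/2+O(h)$ at the origin. The map $F_T$ is weakly quasi-monotone by Proposition 2.2, but by (1.4) it has no quasi-monotone selection. Hence the right angle in Theorem 2.5 cannot be replaced by a larger one.

We now allow kernels that satisfy the two algebraic conditions of [1, Theorem 2.6] and are comparable to the distance.

**Theorem 2.7.** *Let $K$ be a convex subset of a real Banach space $X$ with $\dim K\le2$. Let $\eta:K\times K\to X$ be affine in its first variable, with $\eta(x,y)+\eta(y,x)=0$. Suppose that, for some Euclidean norm $|\cdot|$ on $W=\operatorname{span}(K-K)$ and some $0<\alpha\le\beta$,*
$$\alpha|x-y|\le\|\eta(x,y)\|\le\beta|x-y|\qquad\text{for all }x,y\in K. \tag{2.6}$$
*Then, for every M-η-quasi-monotone $T:K\to X^*$, there is an η-quasi-monotone $S:K\to X^*$ such that*
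$$\|S(x)-T(x)\|\le\sqrt2\,\frac{\beta}{\alpha}\,\omega_T(x)\qquad\text{for all }x\in K.$$

*Proof.* The kernel is affine in each variable. Using barycentric coordinates, extend it to a skew-symmetric bi-affine map on the affine hull of $K$. Put $L_xd=\eta(x+d,x)$ for $d\in W$. Then $L_x:W\to X$ is linear, depends affinely on $x$, and satisfies
$$\eta(x,y)=L_y(x-y)=L_x(x-y).$$
By (2.6), we have $\alpha|d|\le\|L_xd\|\le\beta|d|$ for $x$ in the relative interior of $K$. By continuity, this holds for all $x\in K$.

Define $R:K\to W$ by $\langle R(x),d\rangle=\langle T(x),L_xd\rangle$. Then
$$\langle T(y),\eta(x,y)\rangle=\langle R(y),x-y\rangle,\qquad\langle T(x),\eta(x,y)\rangle=\langle R(x),x-y\rangle. \tag{2.7}$$
Hence $R$ is M-quasi-monotone. For $u=x+t(y-x)$,
$$\langle R(u)-R(x),d\rangle=\langle T(u)-T(x),L_xd\rangle+t\langle T(u),(L_y-L_x)d\rangle .$$
If $\omega_T(x)<\infty$, the last term tends to zero as $t\downarrow0$. Thus $\omega_R\le\beta\omega_T$.

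Translate $K$ into $W$ and apply Theorem 2.6. If $\dim W<2$, embed $W$ in the plane; the map constructed in that proof takes values in $W$. We obtain a quasi-monotone $S_0:K\to W$ with $|S_0-R|\le\sqrt2\,\beta\omega_T$.

By the Hahn-Banach theorem, there is $\xi(x)\in X^*$ such that
$$\langle\xi(x),L_xd\rangle=\langle S_0(x)-R(x),d\rangle\quad(d\in W),\qquad\|\xi(x)\|\le\frac{|S_0(x)-R(x)|}{\alpha}.$$
Put $S=T+\xi$. Then (2.7) holds with $S,S_0$ in place of $T,R$. So $S$ is η-quasi-monotone and satisfies the required estimate. ∎

If $T$ is hemicontinuous, the estimate forces $S=T$. For these sets and kernels, Theorem 2.7 therefore contains [1, Proposition 2.3].

## 3. FAILURE OF APPROXIMATION IN HIGHER DIMENSIONS

In this section, we show that no estimate of this kind survives in dimension three. The construction uses the skew form of a linear line complex, a classical object of projective geometry. Seven points on two skew lines carry the oscillation. Seven auxiliary points force an approximating quasi-monotone map to satisfy incompatible sign conditions on the first seven.

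**Theorem 3.1.** *For every $\varepsilon>0$, there is an M-quasi-monotone map $T:\mathbb R^3\to\mathbb R^3$ with $|T|\le8$ and $\Omega_T\le\varepsilon$ everywhere, such that every quasi-monotone map $S$ on the ball $B(0,8)$ satisfies*
$$\sup_{x\in B(0,8)}|S(x)-T(x)|>\frac1{40}.$$

*Proof.* Put $T_0(x)=(-x_2,x_1,1)$ and
$$[x,y]=\langle T_0(x),y-x\rangle=x_1y_2-x_2y_1+y_3-x_3 .$$
This form is antisymmetric. For real $t,a$, let $A_t=(t,0,t)$ and $B_a=(a,1,0)$. Then $[A_t,B_a]=0$ for all $t,a$.

Call the seven points
$$A_t\quad(t=-2,0,2),\qquad B_a\quad(a=-3,-1,1,3)$$
*nodes*. Assign to each node $p$ a target $z(p)$ on the other line:
$$z(A_t)=B_t,\qquad z(B_a)=A_{\operatorname{sgn}a}.$$
Put $\bar p=p-s_p(z(p)-p)$, where $s_p=1$ for the nodes $A_t$ and $s_p=2$ for the nodes $B_a$. Explicitly,
$$\bar A_t=(t,-1,2t),\qquad\bar B_a=(3a-2\operatorname{sgn}a,\ 3,\ -2\operatorname{sgn}a).$$

The fourteen points $p,\bar p$ are distinct and lie in $B(0,8)$, and $|T_0|\le\sqrt{59}$ at each of them. Direct computation gives
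$$\begin{aligned}
&[A_t,A_u]=u-t, &&[\bar A_t,A_u]=2(u-t), &&[\bar A_t,\bar A_u]=3(u-t),\\
&[B_a,B_b]=a-b, &&[\bar B_a,B_b]=3(a-b), &&[\bar B_a,\bar B_b]=9(a-b)-4(\operatorname{sgn}a-\operatorname{sgn}b),\\
&[\bar A_t,B_a]=a-t, &&[\bar B_a,A_t]=2(\operatorname{sgn}a-t), &&[\bar A_t,\bar B_a]=t+3a-4\operatorname{sgn}a .
\end{aligned}$$
Here $t,u$ are even and $a,b$ are odd. Hence the bracket of two distinct points among the fourteen is a nonzero integer, except for the pairs $\{A_t,B_a\}$ and $\{p,\bar p\}$, where it is zero.

For a node $p$, let $d_p$ be the direction of the line containing $z(p)$. Thus $d_p=(1,0,0)$ for $p=A_t$, and $d_p=(1,0,1)$ for $p=B_a$. The vectors $z(p)-p$ and $d_p$ are linearly independent, so we can fix $u_p^+,u_p^-\in\mathbb R^3$ with
$$\langle u_p^\pm,z(p)-p\rangle=2,\qquad\langle u_p^\pm,d_p\rangle=\pm3 .$$

For small $\delta>0$, put $p^\delta=\bar p+\delta(0,0,1)$. Let $E\subset B(0,8)$ consist of the nodes $p$ and the points $p^\delta$. Attach to them the vectors
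$$V(p)=\{T_0(p)+\delta u_p^+,\ T_0(p)+\delta u_p^-\},\qquad V(p^\delta)=\Big\{T_0(\bar p)+\frac1{20}\,\frac{p-\bar p}{|p-\bar p|}\Big\}.$$

We verify (1.3) for small $\delta$. Note that (1.3) holds for both orders of a pair $x,y\in E$ as soon as $\langle v,y-x\rangle<0$ for all $v\in V(x)$.

(a) Consider a pair whose unperturbed points have nonzero bracket. Order it as $x,y$ so that this bracket is at most $-1$. All distances between the fourteen points are less than $16$. Hence, for every $v\in V(x)$,
$$\langle v,y-x\rangle\le-1+\tfrac{16}{20}+O(\delta)<0 .$$

(b) For a pair $p,p^\delta$, we have
$$p^\delta-p=-s_p(z(p)-p)+\delta(0,0,1). \tag{3.1}$$
Since $[p,z(p)]=0$, both vectors $v\in V(p)$ satisfy
$$\langle v,p^\delta-p\rangle=\delta-2s_p\delta+O(\delta^2)<0 .$$

(c) Let $p,q$ be nodes on different lines, in either order. Then $q-p=z(p)-p+kd_p$ for an odd integer $k$. Thus
$$\langle T_0(p)+\delta u_p^\pm,\ q-p\rangle=\delta(2\pm3k),$$
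which is negative for one choice of sign.

Example 1.1 now gives an M-quasi-monotone map $T$. For small $\delta$, it satisfies $|T|\le8$ and $\Omega_T\le\varepsilon$.

Suppose that $S$ is quasi-monotone and $|S-T|\le1/40$ on $E$. Let $p$ be a node. Since $[\bar p,p]=0$ and $|p-\bar p|\ge1$, we have
$$\langle S(p^\delta),p-p^\delta\rangle\ge\Big(\frac1{20}-\frac1{40}\Big)|p-\bar p|-2\delta>0$$
for $\delta<1/80$. So $S(p)$ does not face $p^\delta$. The third coordinate of $S(p)$ is at least $1-1/40-O(\delta)$, and is therefore positive. Hence (3.1) gives
$$\langle S(p),z(p)-p\rangle>0\qquad\text{for every node }p. \tag{3.2}$$

For nodes $A_t$ and $B_a$, consider the affine functions of a real variable
$$\varphi_t(b)=\langle S(A_t),B_b-A_t\rangle,\qquad\psi_a(u)=\langle S(B_a),A_u-B_a\rangle .$$
By (3.2), $\varphi_t(t)>0$ and $\psi_a(\operatorname{sgn}a)>0$. By quasi-monotonicity, $\varphi_t(a)$ and $\psi_a(t)$ are never both positive.

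Since $\varphi_0(0)>0$, there is $\sigma\in\{-1,1\}$ such that $\varphi_0(\sigma)>0$ and $\varphi_0(3\sigma)>0$. For $a=\sigma$ and $a=3\sigma$, it follows that $\psi_a(0)\le0$, and then
$$\psi_a(2\sigma)=2\psi_a(\sigma)-\psi_a(0)>0 .$$
Therefore $\varphi_{2\sigma}(\sigma)\le0$ and $\varphi_{2\sigma}(3\sigma)\le0$. Averaging gives $\varphi_{2\sigma}(2\sigma)\le0$, a contradiction. ∎

**Remark 3.1.** For the maps just constructed, each value of $F_T$ is $\{0\}$ or subtends an angle $O(\delta)$ at the origin. Every selection of $F_T$ is within $O(\delta)$ of $T$, so none is quasi-monotone. Hence Theorem 2.5 fails in $\mathbb R^3$ for every positive angle.

These maps vanish outside fourteen small balls. We do not settle (QAP) in higher dimensions for maps bounded away from zero.

Combining Theorems 2.7 and 3.1, we obtain the answer to (QAP) for the classical kernel.

**Theorem 3.2.** *For a nonempty convex subset $K$ of a real Banach space $X$, the following are equivalent.*

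(a) $\dim K\le2$.

(b) *For every M-quasi-monotone $T:K\to X^*$, there is a quasi-monotone $S:K\to X^*$ with $\|S(x)-T(x)\|\le2\omega_T(x)$ for all $x\in K$.*

(c) *For every $\gamma>0$, there is $\varepsilon>0$ such that every M-quasi-monotone $T:K\to X^*$ with $\|T\|\le1$ and $\Omega_T\le\varepsilon$ on $K$ is within uniform distance $\gamma$ of a quasi-monotone map.*

*Proof.* By John's theorem [10], a normed space of dimension at most two has a Euclidean norm with $|d|\le\|d\|\le\sqrt2\,|d|$. Thus (a) implies (b), by Theorem 2.7. Since $\omega_T\le\Omega_T$, (b) implies (c).

Suppose that $\dim K\ge3$. Choose an injective affine map $j:\mathbb R^3\to X$ with $j(B(0,8))\subset K$, and let $J$ be its linear part. By the Hahn-Banach theorem, there is a bounded linear map $L:X\to\mathbb R^3$ with $LJ=I$. Put $\pi(x)=L(x-j(0))$, so that $\pi\circ j$ is the identity.

Take $T$ from Theorem 3.1 and set $\widetilde T=L^*\circ T\circ\pi$ on $K$. The identity
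$$\langle\widetilde T(x),y-x\rangle=\langle T(\pi x),\pi y-\pi x\rangle$$
shows that $\widetilde T$ is M-quasi-monotone. Moreover, $\|\widetilde T\|\le8\|L\|$ and $\Omega_{\widetilde T}\le\varepsilon\|L\|$.

If $\widetilde S$ is quasi-monotone on $K$, then $J^*\circ\widetilde S\circ j$ is quasi-monotone on $B(0,8)$, while $J^*\circ\widetilde T\circ j=T$. Hence
$$\sup_{x\in K}\|\widetilde S(x)-\widetilde T(x)\|>\frac1{40\|J\|}.$$
Dividing $\widetilde T$ by $8\|L\|$, we see that (c) fails for $\gamma=1/(320\|L\|\,\|J\|)$. ∎
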